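\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\qed}{\hspace*{\fill}$\Box$}
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\qed\par\vskip 4mm}
\newenvironment{proofof}[1]{\bigskip\noindent{\bf Proof of #1:}\quad}{\qed\par\vskip 4mm}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On Typical Dynamics in Selfish Network Creation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Best response dynamics in Network Creation Games can cycle. Nevertheless, Kawald and Lenzner [SPAA'13] found in simulations that greedy agents who start from a random network stabilize after linearly many moves, almost always in a star. We prove that this happens in the \textsc{Sum} Greedy Buy Game for uniformly random initial networks with equal budgets.

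Fix $k\geq 2$ and $\varepsilon>0$, and let the edge-price satisfy $(\ln n)^{C}\leq\alpha\leq(1-\varepsilon)n$, where $C$ depends only on $k$. Start from a uniformly random network in which each of the $n$ agents owns $k$ edges, and let randomly chosen agents play best single-edge moves. With high probability the process stops after $(k+o(1))n$ moves in a spanning star, which is a social optimum and a Nash equilibrium of the original game of Fabrikant et al. No sequence of single-edge moves reaches a star asymptotically faster.

For the same initial networks we show that the \textsc{Sum} Asymmetric Swap Game, played round-robin in a random order, stabilizes within two rounds with high probability. Finally, we give a move policy under which the \textsc{Sum} Greedy Buy Game reaches a star in a linear number of moves from \emph{every} connected network of maximum degree $\Delta$, provided that $1<\alpha\leq n/(8\Delta^3)$.
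\end{abstract}

\centerline{{\bf Keywords}: Network Creation Games, Game Dynamics, Convergence, Random Graphs}

\section{Introduction}
In the Network Creation Game of Fabrikant et al.~\cite{Fab03}, agents buy links in order to be close to each other. If such a game is to explain real networks, or to serve as a protocol for building them, then the agents must be able to arrive at a good equilibrium by themselves.

Worst-case analysis gives little hope for this. Kawald and Lenzner~\cite{KL13} constructed best response cycles in the standard versions of the game, and Alimi et al.~\cite{ABGL26} showed that equilibria can be worse than the optimum by an unbounded factor. Experiments point the other way. In millions of runs from random initial networks, Kawald and Lenzner never met a cycle. In the \textsc{Sum} Greedy Buy Game no run needed more than $7n$ moves, and nearly all runs ended in a star. They suggested that non-convergence is confined to rare instances, and they described a convergence proof for any move policy as a challenging problem.

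We give such proofs. They show that on a typical initial network the very first move singles out a hub, and that every agent connects to this hub when her turn comes.

\subsection{Models and Definitions}
A \emph{network} is a simple graph on $n$ agents in which each edge is owned by one of its endpoints. The \emph{distance-cost} of agent $u$ in $G$ is $\delta_G(u)=\sum_x d_G(u,x)$. It is infinite if $G$ is disconnected. We study two game types.
\begin{itemize}
\item In the \textsc{Sum} \emph{Greedy Buy Game} (\textsc{Sum}-GBG)~\cite{L12}, an agent pays her distance-cost plus $\alpha$ for each edge she owns. A move buys, deletes or swaps one own edge.
\item In the \textsc{Sum} \emph{Asymmetric Swap Game} (\textsc{Sum}-ASG)~\cite{MS12}, an agent pays only her distance-cost, and a move swaps one own edge. In formulas we put $\alpha=0$ for this game.
\end{itemize}
The \emph{options} of an agent are the current network and the networks she can produce by one move. She is \emph{unhappy} if some option is strictly cheaper for her than the current one. A \emph{best response} of an unhappy agent is a move to a cheapest option. Moves which duplicate an existing edge are never best responses, and we ignore them. A network without unhappy agents is \emph{stable}. For $\alpha\geq2$, a spanning star minimizes the sum of all costs and is a Nash equilibrium even if arbitrary strategy-changes are allowed~\cite{Fab03}.

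When an agent gets a \emph{turn}, she plays a best response if she is unhappy and does nothing otherwise. Ties may be broken by any rule, possibly randomized, which depends only on the past. A \emph{move policy} assigns the turns. The \emph{random policy} gives each turn to an independent uniformly random agent. Thus each move is made by a uniformly random unhappy agent, as in~\cite{KL13}. The \emph{round-robin policy} draws one uniformly random order of the agents and cycles through it.

\subsection{Worst-Case and Typical Dynamics}
The finite improvement property and weak acyclicity are statements about all initial networks, so one bad instance refutes them. To describe typical behavior we use the uniform distribution $\mathcal{G}(n,k)$ on the networks in which every agent owns exactly $k$ edges. Here $k\geq2$ is fixed and $n$ is large. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. The probability is taken over the initial network, the turns and the tie-breaking.

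\subsection{Related Work}
Swap Games on trees converge in polynomially many moves~\cite{L11,KL13}. A better response cycle for the original game is due to Brandes et al.~\cite{BHN08}. Kawald and Lenzner~\cite{KL13} gave best response cycles for both of our games. These include a cycle for the \textsc{Sum}-ASG with uniform budgets, a setting for which Ehsani et al.~\cite{Ehs11} had raised the convergence question. Janus and de Keijzer~\cite{JK17} proved weak acyclicity for $\alpha\leq1$, and coalitional weak acyclicity for $1<\alpha<n/2$ when the initial network is a tree. We know of no published convergence guarantee for our games on sparse initial networks with many cycles, where $1<\alpha<n$ in the case of the GBG.

There are positive results in other models. Bala and Goyal~\cite{BG00} obtained convergence to a star in a model where agents value reachability regardless of distance. Laoutaris et al.~\cite{Lao08} showed that best responses in a directed bounded-budget game quickly achieve strong connectivity but may cycle.

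We use three known ideas. Typical distances in sparse random graphs are governed by the martingale limit of a branching process; see van der Hofstad et al.~\cite{HHM05}. We need a version of this principle which holds for all vertices at once and survives changes of the graph. Comparing a strategy with the purchase of one edge to a central agent is a standard step in price of anarchy bounds, see e.g.~\cite{Al06}. Grouping destinations by the vertex at which a shortest path leaves a ball is a device of Demaine et al.~\cite{De07}.

\subsection{Our Contribution}
Our main result, Theorem~\ref{thm_main}, concerns the \textsc{Sum}-GBG on $\mathcal{G}(n,k)$ with $(\ln n)^C\leq\alpha\leq(1-\varepsilon)n$. Under the random policy, and also under the round-robin policy, the process w.h.p.\ reaches an exact social optimum in $(k+o(1))n$ moves. The price range includes the values $n/10$, $n/4$ and $n/2$ simulated in~\cite{KL13}. It also includes the prices at which the price of anarchy is known to be unbounded~\cite{ABGL26}.

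The proof has three phases. At first, many targets are almost equally attractive. We show in Section~\ref{sec_dist} that distance-costs are ranked by the sizes of small balls, and this ranking is precise enough to detect the advantage which a single new edge gives to its target. In the second phase the hub is far ahead, and only repeated turns create edges which avoid it. After $o(n)$ turns, convergence is forced under any move policy.

Theorem~\ref{thm_asg} shows that the \textsc{Sum}-ASG on $\mathcal{G}(n,k)$ under the round-robin policy w.h.p.\ stabilizes within $2n$ moves. Theorem~\ref{thm_degree} needs no randomness. For $1<\alpha\leq n/(8\Delta^3)$ it gives a move policy which leads the \textsc{Sum}-GBG from any connected network with $m$ edges and maximum degree $\Delta$ to a star within $m+22n$ moves.

The simulations in~\cite{KL13} plant a spanning tree before adding random edges, so their distribution differs from the uniform one studied here. We do not analyze the max cost policy or the \textsc{Max}-versions.

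\section{Distances in Random Networks}\label{sec_dist}
Let $G_0$ be drawn from $\mathcal{G}(n,k)$. We write $B^G_i(X)$ for the set of vertices within distance $i$ of $X$ in $G$, and we omit the superscript if $G=G_0$. Put
$$\ell=\ln n,\qquad \sigma=\sqrt{k(k-1)},\qquad \lambda=k+\sigma,\qquad J=\lceil \ell^{1/6}\rceil,\qquad r=3J.$$
Note that $3<\lambda<k^2$. The symbol $\Lambda$ stands for a power of $\ell$ whose exponent depends only on $k$. The symbol $\nu$ stands for a quantity which is $o(\ell^{-a})$ for every constant $a$, uniformly in the vertices, sets and networks concerned. Both may change from line to line.

\begin{definition}[Weight, Heavy Vertex, Close Network]
The \emph{weight} of $v$ in $G$ is $w_G(v)=|B^G_r(v)|/\lambda^r$, and $w=w_{G_0}$. A vertex $v$ is \emph{heavy} if $w(v)>\ell^{1/4}$. A network is \emph{$D$-close} if it arises from $G_0$ by adding and removing at most $\ell^D$ edges in total.
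\end{definition}

\begin{theorem}\label{thm_weight}
There is a constant $C_0=C_0(k)$ such that for every fixed $D\geq1$ the following holds w.h.p.
\begin{enumerate}
\item[(a)] If $G$ is $D$-close, then $|B^G_{r-j}(v)|/\lambda^r=\lambda^{-j}w_G(v)\pm\nu$ for all $v$ and $j\in\{1,2\}$.
\item[(b)] Let $G$ and $G'$ be $D$-close, let $G$ have diameter at most $\ell^2$, and let $p\in\{0,2\}$. Then
$$w_G(v)\geq\lambda^p w_{G'}(v')+\ell^{-D}\quad\text{implies}\quad \delta_G(v)<\delta_{G'}(v')-pn.$$
\item[(c)] For every vertex $u$ and every edge $e$ we have $w_{G_0-e}(u)\geq\ell^{-C_0}$.
\end{enumerate}
\end{theorem}

Before proving Theorem~\ref{thm_weight}, we study the balls of $G_0$. For this we give every agent $k$ \emph{stubs} and let all stubs choose independent uniform endpoints. Conditioning on the absence of loops and parallel edges yields $\mathcal{G}(n,k)$. By the usual method of moments, the total number of loops and parallel pairs is asymptotically Poisson with constant mean, so the condition has probability $\Omega(1)$. Hence it suffices to prove the next three lemmas for independent stubs. The first consists of standard estimates, cf.~\cite{FF82}.

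\begin{lemma}\label{lem_sparse}
There is a constant $c>0$ such that w.h.p.:
\begin{enumerate}
\item[(a)] every set of $x\leq cn$ vertices spans at most $3x/2$ edges;
\item[(b)] every cut with at least $cn$ vertices on each side has at least $\sqrt n$ edges;
\item[(c)] no connected subgraph inside a ball of radius at most $\sqrt\ell$ has more edges than vertices.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) fails with probability at most
$$\sum_{x\leq cn}\binom nx2^{kx}(x/n)^{3x/2}\leq\sum_{x\leq cn}\big(e2^k\sqrt{x/n}\big)^x,$$
which is $o(1)$ for small $c$. For (b), let $\pi=(x/n)^x(1-x/n)^{n-x}\leq(1-c)^n$. There are at most $1/\pi$ sets of size $x$, and each has fewer than $\sqrt n$ crossing edges with probability at most $e^{o(n)}\pi^k$.

If (c) fails, then a breadth-first tree of the ball misses two edges. This yields a path on $x=\Oh(\sqrt\ell)$ vertices which span two further edges. The expected number of such paths is at most $\sum_x n^xx^4(2k/n)^{x+1}=o(1)$.
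\end{proof}

\begin{observation}\label{obs_expand}
Let $G$ be a spanning subnetwork of $G_0$.
\begin{enumerate}
\item[(a)] If a set $Z$ owns at least $7|Z|/4$ edges of $G$, then $Z$ and the endpoints of these edges form a set of at least $\min\{cn,7|Z|/6\}$ vertices.
\item[(b)] If $G$ lacks fewer than $\sqrt n$ edges of $G_0$, and all its balls of some radius $\Oh(\ell)$ have at least $cn$ vertices, then $G$ has diameter $\Oh(\ell)$.
\end{enumerate}
\end{observation}
Part (a) follows from Lemma~\ref{lem_sparse}(a). In part (b), the network is connected by Lemma~\ref{lem_sparse}(b), and at most $1/c$ of the balls can be pairwise disjoint. In particular, $G_0$ has diameter $\Oh(\ell)$.

\paragraph{Exploring a ball.}
For a nonempty set $X$ let $B_i=B_i(X)$ and $B_{-1}=\emptyset$. Put $b_i=|B_i|$, $s_i=b_i-b_{i-1}$ and $m_i=n-b_i$. At \emph{stage $i$} we have revealed all edges with an endpoint in $B_{i-1}$. The unrevealed stubs are all stubs of vertices outside $B_i$, together with some number $a_i\leq ks_i$ of stubs of the layer $B_i\setminus B_{i-1}$. Their endpoints are independent and uniform outside $B_{i-1}$. Conditioned on stage $i$, we therefore have
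\begin{equation}\label{eq_mean}
\E[s_{i+1}]=m_i\left(1-\Big(\frac{m_i}{m_{i-1}}\Big)^k\Big(1-\frac1{m_{i-1}}\Big)^{a_i}\right),\qquad
\E[ks_{i+1}-a_{i+1}]=\frac{km_is_i}{m_{i-1}}.
\end{equation}
The second variable counts the stubs from outside $B_i$ into $B_i$ and is binomial. The first counts the outside vertices which have such a stub or are hit by one of the $a_i$ stubs. Its indicators are negatively associated, so Chernoff bounds apply to it as well~\cite{DR98}. Both means are at most $2ks_i$. Hence, except with probability $4e^{-\gamma}$, both variables are within $\Oh(\sqrt{\gamma s_i}+\gamma)$ of their means. In this case we call step $i$ \emph{$\gamma$-regular}.

If $b_i\leq n/2$, then the means of $s_{i+1}$ and $a_{i+1}$ are $ks_i+a_i$ and $\sigma^2s_i+ka_i$, up to $\Oh(s_i^2/n)$. We diagonalize by putting $\zeta_i=\sigma s_i+a_i$ and $\xi_i=\sigma s_i-a_i$. Then $s_i\leq\zeta_i\leq\lambda s_i$, and a $\gamma$-regular step with $b_i\leq n/2$ satisfies
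\begin{equation}\label{eq_lin}
\zeta_{i+1}=\lambda\zeta_i\pm\Oh(\eta_i),\qquad \xi_{i+1}=(k-\sigma)\xi_i\pm\Oh(\eta_i),\qquad \eta_i=\sqrt{\gamma s_i}+\gamma+s_i^2/n.
\end{equation}
Note that $0<k-\sigma<1$.

\begin{lemma}\label{lem_heavy}
W.h.p.\ the following holds.
\begin{enumerate}
\item[(a)] $|B_i(v)|\leq\ell^2\lambda^i$ for all $v$ and $i$.
\item[(b)] At most $n\exp(-\ell^{1/5})$ vertices are heavy, and none of them lies on a cycle of length $3$ or $4$.
\item[(c)] Some vertex has weight at least $\ell^{1/3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a set $X$ with $|X|\leq4$ and let $\gamma\geq1$. With probability $1-\Oh(e^{-\gamma})$, every step $i$ is $(i+1)\gamma$-regular. As long as $b_i\leq n/2$, the numbers $z_i=1+\zeta_i/(\gamma\lambda^i)$ then satisfy
$$z_{i+1}\leq z_i\Big(1+\Oh\big((i+1)\lambda^{-i/2}+s_i/n\big)\Big)$$
by~\eqref{eq_lin}. The error terms have a bounded sum. Thus $b_i=\Oh(\gamma\lambda^i)$ up to and including the first $i$ with $b_i>n/2$, and therefore for all $i$.

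Taking $\gamma=2\ell$ gives (a). Taking a small multiple of $\ell^{1/4}$ shows that $X$ contains a heavy vertex with probability $\exp(-\Omega(\ell^{1/4}))$, and Markov's inequality bounds the number of heavy vertices. The same estimate holds if we condition on given stubs forming a cycle on $X$, because this only lowers $a_0$. The expected number of cycles of length $3$ or $4$ is $\Oh(1)$, so (b) follows.

For (c), let $q=\lceil\sqrt\ell\rceil$ and let $N$ count the vertices hit by at least $k(q+1)$ stubs. We have $\E[N]=n^{1-o(1)}$, and the indicators are negatively correlated, so $N\geq\E[N]/2$ w.h.p. Whether $v$ is counted is known at stage $1$ of the exploration from $v$, and if it is, then $s_1\geq q$. Given this, with probability $1-o(1)$ every step $i\geq1$ is $(i\ln q)$-regular. In that case either $b_r>\sqrt n$, or induction with~\eqref{eq_lin} gives $\zeta_i\geq q\lambda^{i-1}/2$ for $1\leq i\leq r$. Indeed, the relative errors $\Oh(\sqrt{i\ln q/(q\lambda^i)}+n^{-1/2})$ sum to $o(1)$. Either way $w(v)=\Omega(q)$. By Markov's inequality, w.h.p.\ this fails for only $o(\E[N])$ counted vertices.
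\end{proof}

The next lemma describes the growth of a ball both while it is small and while it fills the network.

\begin{lemma}\label{lem_growth}
W.h.p.\ every nonempty set $X$ with $|X|\leq e^{\sqrt\ell}$ has the following properties.
\begin{enumerate}
\item[(a)] If $|X|\lambda^i\leq n/\ell^3$, then $b_i\geq|X|\lambda^i/\Lambda$.
\item[(b)] There is a number $W\leq2\ell^2|X|$ such that $b_i=W\lambda^i(1\pm\nu\pm\Oh(W\lambda^i/n))$ whenever $i\geq J$ and $|X|\lambda^i\leq n/\ell^3$.
\item[(c)] Let $y_i=\ln(n/m_i)$ and $g_i=y_i-y_{i-1}$. If $m_i\geq ne^{-\sqrt\ell}$, then
$$g_{i+1}=(k-1)y_i+k(1-e^{-g_i})\pm n^{-1/3}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
By a union bound, w.h.p.\ all steps for all sets $X$ are $\gamma$-regular with $\gamma=|X|\ell^2$. By Observation~\ref{obs_expand}(a), there is an index $i_0=\Oh(\ln\ell)$ with $s_{i_0}\geq\gamma\ell$.

Consider indices with $|X|\lambda^i\leq n/\ell^3$. For them $b_i\leq n/\ell$, by Lemma~\ref{lem_heavy}(a). From $i_0$ on, induction with~\eqref{eq_lin} gives $\eta_i=o(\zeta_i)$ and $\zeta_{i+1}\geq3\zeta_i$. Consequently
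$$\eta_i/\zeta_i=\Oh\big(\ell^{-1/2}3^{-(i-i_0)/2}+\zeta_i/n\big).$$
The first term decays geometrically and the second grows geometrically. So for $i_0\leq j\leq i$ we get
$$\zeta_i/\lambda^i=(\zeta_j/\lambda^j)\Big(1\pm\Oh\big(\ell^{-1/2}3^{-(j-i_0)/2}+\zeta_i/n\big)\Big).$$
Since $\lambda^{i_0}\leq\Lambda$, the choice $j=i_0$ proves (a) for $i\geq i_0$. For smaller $i$ the bound $b_i\geq|X|$ suffices.

Now take $j=\lfloor J/2\rfloor$. We have $|\xi_{i_0}|\leq\zeta_{i_0}$ and $|\xi_{i+1}|/\zeta_{i+1}\leq|\xi_i|/(3\zeta_i)+\Oh(\eta_i/\zeta_i)$. Hence $|\xi_i|/\zeta_i\leq\nu+\Oh(\zeta_i/n)$ for $i\geq j$. With $W_0=\zeta_j/(2\sigma\lambda^j)$, it follows that
$$s_i=(\zeta_i+\xi_i)/(2\sigma)=W_0\lambda^i\big(1\pm\nu\pm\Oh(W_0\lambda^i/n)\big)\qquad(i\geq j).$$
For $i\geq J$, the layers before $j$ contain at most $\ell^2|X|\lambda^j\leq\nu W_0\lambda^i$ vertices. Summing the layers proves (b) with $W=W_0\lambda/(\lambda-1)$. The upper bound on $W$ comes from Lemma~\ref{lem_heavy}(a).

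For (c), note that $i=\Oh(\ell)$, that all deviations from~\eqref{eq_mean} are at most $n^{1/2+o(1)}$, and that $s_j/m_{j-1}=1-e^{-g_j}$. For $j\leq i$, the conditional mean of $m_{j+1}$ is $n^{1-o(1)}$. Thus, up to errors $n^{-1/2+o(1)}$, the two formulas in~\eqref{eq_mean} give
$$g_{j+1}=kg_j+\frac{a_j}{m_{j-1}},\qquad \frac{a_j}{m_{j-1}}=k(1-e^{-g_j})-k(1-e^{-g_{j-1}}),$$
where the last term is absent for $j=0$. Summing over $0\leq j\leq i$ yields
$$y_{i+1}-y_0=ky_i+k(1-e^{-g_i})\pm n^{-1/2+o(1)}.$$
Since $y_0=n^{-1+o(1)}$, this is (c).
\end{proof}

\begin{proofof}{Theorem~\ref{thm_weight}}
Let $G$ be $D$-close and let $Y$ consist of the endpoints of the changed edges. For any set $X$, the balls $B^G_i(X)$ and $B_i(X)$ differ only inside $B_i(Y)$. Hence their sizes differ by at most $2\ell^{D+2}\lambda^i$. In particular, $X=B^G_J(v)$ has $\Oh(\ell^{D+2}\lambda^J)$ vertices, so Lemma~\ref{lem_growth} applies to it. We shift indices and write $b_i=|B_{i-J}(X)|$. Since $B^G_i(v)=B^G_{i-J}(X)$, we obtain
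\begin{equation}\label{eq_transfer}
|B^G_i(v)|=b_i\pm\nu\lambda^i\qquad(i\geq J).
\end{equation}
Lemma~\ref{lem_growth}(b) provides a number $\omega=W/\lambda^J\leq\ell^{D+5}$ with
\begin{equation}\label{eq_omega}
b_i=\lambda^i\big(\omega\pm\nu\pm\Oh(\ell^{2D+10}\lambda^i/n)\big)\qquad(i\geq2J,\ \lambda^i\leq n/\ell^{D+6}).
\end{equation}
Taking $i=r,r-1,r-2$ shows that $\omega=w_G(v)\pm\nu$ and proves (a).

For (b), define $b_i'$ and $\omega'$ in the same way from $X'=B^{G'}_{J+p}(v')$. Then $|B^{G'}_{i+p}(v')|=b_i'\pm\nu\lambda^i$ and $\omega'=\lambda^pw_{G'}(v')\pm\nu$. Thus $\omega-\omega'\geq\ell^{-D}-\nu$. Let $i_1$ be the last index with $\lambda^{i_1}\leq n\ell^{-3D-11}$. By~\eqref{eq_omega}, we have $b_i\geq b_i'$ for $2J\leq i\leq i_1$, and
$$b_{i_1}-b'_{i_1}\geq n\ell^{-4D-12},\qquad b_{i_1}-b_{i_1-1}\geq b'_{i_1}-b'_{i_1-1}.$$
Define $y_i,g_i$ and $y_i',g_i'$ as in Lemma~\ref{lem_growth}(c), with the shifted indices. For $i=i_1$ we get
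$$y_i-y_i'\geq\ell^{-4D-12}\qquad\text{and}\qquad g_i\geq g_i'.$$

Let $i_2$ be the first index with $n-b_{i_2}<n\ell^{-4D-15}$. If the last two inequalities hold for some $i<i_2$, then Lemma~\ref{lem_growth}(c) gives $g_{i+1}-g'_{i+1}\geq y_i-y_i'-2n^{-1/3}>0$, so they hold for $i+1$. Hence $b_i\geq b_i'$ up to $i_2$. The same lemma gives $y_{i+1}\geq3y_i/2$ for $i_1\leq i<i_2$. Thus $i_2-i_1=\Oh(\ln\ell)$, and the errors in~\eqref{eq_transfer} up to index $i_2$ sum to at most $\nu n$.

We now use $\delta_G(v)=\sum_{i\geq0}(n-|B^G_i(v)|)$. The terms with $i\geq i_2$ contribute at most $\ell^2(n\ell^{-4D-15}+\nu n)$. In the corresponding sum for $v'$, the first $p$ terms contribute at least $pn-n^{o(1)}$, and we compare its term $i+p$ with term $i$ for $v$. Balls of radius at most $2J+p$ have size $n^{o(1)}$. Altogether,
$$\delta_{G'}(v')-pn-\delta_G(v)\geq\sum_{2J\leq i<i_2}(b_i-b_i')-n\ell^{-4D-13}-\nu n>0,$$
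since all summands are non-negative and the one with $i=i_1$ is at least $n\ell^{-4D-12}$.

For (c), every set $Z$ owns at least $2|Z|-1$ edges of $G_0-e$. If $1\leq|Z|\leq3$, then this is more than $Z$ can span in a simple graph. If $|Z|\geq4$, then Observation~\ref{obs_expand}(a) applies. Hence for some $j=\Oh(\ln\ell)$ the ball $X=B_j^{G_0-e}(u)$ is so large that Lemma~\ref{lem_growth}(a) gives $|B_{r-j}(X)|\geq\ell^3\lambda^{r-j}$. Removing $e$ loses at most $2\ell^2\lambda^{r-j}$ of these vertices. Therefore $w_{G_0-e}(u)\geq\lambda^{-j}\geq\ell^{-C_0}$.
\end{proofof}

\section{Dynamics in Greedy Buy Games}
\subsection{Dynamics on Random Networks}\label{sec_random}
We now prove our main result.

\begin{theorem}\label{thm_main}
For every $k\geq2$ there is a constant $C$ such that the following holds for every fixed $\varepsilon>0$ and $(\ln n)^C\leq\alpha\leq(1-\varepsilon)n$. Under the random policy or the round-robin policy, the \textsc{Sum}-GBG with an initial network from $\mathcal{G}(n,k)$ w.h.p.\ stops after $(k+o(1))n$ moves in a spanning star. The center of this star is the target of the first move. W.h.p.\ every sequence of moves from the initial network to a star has length at least $(k-o(1))n$.
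\end{theorem}

We begin with an inequality which compares the options of an agent. We write $z^+=\max\{z,0\}$.

\begin{lemma}\label{lem_attract}
Let $u\neq h$ be agents and let $G^+$ and $G'$ be options of $u$, where $G^+$ is connected. If $u$ is adjacent to $h$ in $G^+$ but not in $G'$, then
$$\delta_{G'}(u)-\delta_{G^+}(u)\geq n-\sum_{x\neq h}\big(d_{G^+}(h,x)+2-d_{G'-h}(u,x)\big)^+.$$
\end{lemma}
\begin{proof}
If a shortest path from $u$ to $x$ in $G'$ visits $h$, then it needs at least two edges to get there. Its remainder avoids $u$ and thus lies in $G^+$. Hence $d_{G'}(u,x)\geq\min\{d_{G^+}(h,x)+2,\ d_{G'-h}(u,x)\}$, where the second entry is absent for $x=h$. Subtract $d_{G^+}(u,x)\leq d_{G^+}(h,x)+1$ and sum over $x$.
\end{proof}

For the rest of this subsection, $G_0$ has all properties from Section~\ref{sec_dist}. Given an agent $h$, we call an edge \emph{stray} if it is neither an edge of $G_0$ nor incident to $h$.

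\begin{corollary}\label{cor_attract}
Let the current network have at most $y$ stray edges, and let $u\neq h$ own $j$ edges. Suppose that $u$ has an option $G^+$ in which she is adjacent to $h$ and owns at most $\max\{j,1\}$ edges. Suppose that in $G^+$ all agents are within distance $\ell^2$ of $h$, and all but $z$ are within distance $R+2$. If
$$\big(z+(2y+2)\ell^2\lambda^{R+3}\big)(\ell^2+2)<n-\alpha,$$
then $u$ is adjacent to $h$ after her turn.
\end{corollary}
\begin{proof}
Let $G'$ be an option without the edge $uh$. Let $Y$ consist of $u$ and the endpoints of the stray edges of $G'$, so $|Y|\leq2y+2$. A vertex $x$ with $d_{G^+}(h,x)\leq R+2$ can contribute to the sum in Lemma~\ref{lem_attract} only if $x\in B_{R+3}(Y)$. By Lemma~\ref{lem_heavy}(a), it follows that $\delta_{G'}(u)-\delta_{G^+}(u)>\alpha$. Agent $u$ owns at most one edge more in $G^+$ than in $G'$, so she strictly prefers $G^+$.
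\end{proof}

Let $u_1,u_2,\dots$ be independent uniform agents. Under the random policy, $u_t$ gets a turn at time $t$. The first round of the round-robin policy is obtained by skipping $u_t$ if she has occurred before. Put
$$A_t=\{u_1,\dots,u_t\},\qquad T=\lceil\ell^K\rceil,\qquad t^*=\lfloor n/T\rfloor,$$
where $K=K(k)$ is a sufficiently large constant. The exponents hidden in $\Lambda$ will not depend on $K$. The next three lemmas hold for both policies, and both for the \textsc{Sum}-GBG with $\alpha\leq(1-\varepsilon)n$ and for the \textsc{Sum}-ASG.

\begin{lemma}\label{lem_phase1}
W.h.p.\ the agents $u_1,\dots,u_T$ are distinct, and each of them uses her turn to create an edge to the same heavy agent $h$, who has distance more than $2r$ from all of them in $G_0$.
\end{lemma}
\begin{proof}
We have $\lambda^{2r}=\exp(\Oh(\ell^{1/6}))$. So by Lemma~\ref{lem_heavy}, w.h.p.\ the agents $u_1,\dots,u_T$ have distance more than $2r$ in $G_0$ from each other and from all heavy vertices. Assume this.

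First we check that Theorem~\ref{thm_weight} applies to all options in the first $T$ turns. These networks are $D$-close for $D=K+C_0+2$. Each contains a network $G^-$ which arises from $G_0$ by removing at most one own edge of each $u_i$. A ball of radius $r$ in $G_0$ contains at most one $u_i$. As in the proof of Theorem~\ref{thm_weight}(c), every ball of radius $r$ in $G^-$ therefore has at least $(7/6)^{r-3}\geq4T$ vertices. A set $Z$ of at least this size owns at least $2|Z|-T\geq7|Z|/4$ edges of $G^-$. By Observation~\ref{obs_expand}, $G^-$ has diameter $\Oh(\ell)$.

\emph{The first turn.} Let $u=u_1$, and let $M\geq\ell^{1/3}$ be the maximum weight in $G_0$. Let $e$ denote an own edge of $u$, or no edge in the case of a purchase. If $u$ removes $e$ from the current network $G$ and creates $uv$, then her new weight is at most
\begin{equation}\label{eq_newweight}
w_{G_0-e}(u)+w_G(v)/\lambda+\nu,
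\end{equation}
by Theorem~\ref{thm_weight}(a). For heavy $v$ this bound is attained up to $\nu$, because the two balls are disjoint.

We have $w(u)\leq\ell^{1/4}$. By Theorem~\ref{thm_weight}(b) with $p=2$, a move to a vertex of weight $M$ lowers the distance-cost of $u$ by more than $2n>2\alpha$. This is an improvement, and it is better than any deletion. So $u$ creates an edge, and we call its target $h$. Compare her move with the one which removes the same $e$ and has a target of weight $M$. Theorem~\ref{thm_weight}(b) with $p=0$ gives $w(h)\geq M-\ell^{-C_0-1}$. In particular, $h$ is heavy.

\emph{Later turns.} Let $2\leq t\leq T$. Suppose that each $u_i$ with $i<t$ has removed $e_i$ and created $u_ih$, and let $G$ be the resulting network. Put $\beta=\sum_{i<t}w_{G_0-e_i}(u_i)$. By Theorem~\ref{thm_weight}(c), $\beta\geq\ell^{-C_0}$. The ball $B^G_r(h)$ is the disjoint union of $B_r(h)$ and the balls $B^{G_0-e_i}_{r-1}(u_i)$. Hence
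$$w_G(h)=w(h)+\beta/\lambda\pm\nu.$$
Let $v\neq h$. If $v$ is heavy, then a path of length at most $r$ from $v$ can enter a new edge only at $h$. Thus $B^G_r(v)\subseteq B_r(v)\cup\bigcup_{i<t}B^{G_0-e_i}_{r-2}(u_i)$, and $w_G(v)\leq M+\beta/\lambda^2+\nu$. If $v$ is not heavy, then $B^G_r(v)\subseteq B_r(v)\cup B^G_{r-1}(h)$ gives $w_G(v)\leq\ell^{1/4}+w_G(h)/\lambda+\nu$. In both cases
$$w_G(h)-w_G(v)\geq\ell^{-C_0-1}.$$

No edge near $u=u_t$ has changed. So~\eqref{eq_newweight} holds for her as well, and it is attained up to $\nu$ for $v=h$. As before, she is unhappy and her best response creates an edge. Whichever $e$ she removes, Theorem~\ref{thm_weight}(b) shows that $h$ is strictly better than every other target.
\end{proof}

From now on $h$ is this agent, and $Q$ is the set of the $k$ agents to whom $h$ owns an edge in $G_0$. By Lemma~\ref{lem_heavy}(b), $Q$ is independent in $G_0$, and no agent other than $h$ has two neighbors in $Q$. The sequence $u_2,u_3,\dots$ is independent of $G_0$, $u_1$ and $h$.

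\begin{lemma}\label{lem_phase2}
W.h.p.\ $A_{t^*}$ is disjoint from $Q\cup\{h\}$, and for every $t\leq t^*$ all agents of $A_t$ own an edge to $h$ after time $t$. After time $t^*$ there are at most $\Lambda n/T^2$ stray edges. They are owned by agents of $A_{t^*}$, and each agent owns at most $\ell$ of them.
\end{lemma}
\begin{proof}
Three events hold w.h.p. First, $A_{t^*}$ avoids $Q\cup\{h\}$, since $(k+1)t^*/n=o(1)$. Second, no agent occurs more than $\ell$ times up to time $t^*$. For the third, direct each edge of $G_0$ away from its owner. By Observation~\ref{obs_expand}(a), every agent reaches at least $cn$ agents by directed paths of length $\Oh(\ell)$. As $n(1-c)^T=o(1)$, every agent has such a path to $A_T$.

Next, consider a scale $\tau\in\{T,2T,4T,\dots\}$ with $\tau\leq t^*$. The expected number of repetitions among $u_1,\dots,u_{2\tau}$ is at most $2\tau^2/n\leq2\tau/T$. So with probability $1-\Oh(\ell^{-2})$ there are at most $\ell^2\tau/T$ repetitions.

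By Lemma~\ref{lem_growth}(a), and since $K$ is large, there is a radius $R\leq\ell$ with $\lambda^R\leq\Lambda n/\tau$ and $|B_R(x)|\geq\ell^4n/\tau$ for all $x$. A \emph{route} from $x$ is a path in $G_0$ of length at most $R+1$ whose last edge is owned by its penultimate vertex. Since $k\geq2$, a shortest path from $x$ to any $x'\in B_R(x)$ extends to a route by an own edge of $x'$. All degrees are at most $\lambda\ell^2$. Hence we can fix $\lceil\ell n/\tau\rceil\leq n/2$ routes from $x$ with distinct ends.

Call $x$ \emph{good} if one of these routes has its end in $A_\tau$ and no other vertex in $A_{t^*}$. With probability at least $1-1/n$, one of the ends occurs by time $\tau$. Condition on the first such end and on its time. Every other term of the sequence then equals a given vertex with probability at most $2/n$. So another vertex of this route lies in $A_{t^*}$ with probability at most $2(R+1)/T$. By Markov's inequality, with probability $1-\Oh(\ell^{-2})$ all but $\ell^3n/T$ agents are good. There are $\Oh(\ell)$ scales, so w.h.p.\ both estimates hold for all of them.

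Now we use induction on $t$, starting from Lemma~\ref{lem_phase1}. Let $\tau<t\leq\min\{2\tau,t^*\}$. So far, a stray edge was created only by an agent who was already adjacent to $h$. Such a turn is a repetition or the first turn of an initial neighbor of $h$. Hence the number of stray edges is at most
$$y=\ell^2\tau/T+\lambda\ell^2\leq\Lambda\tau/T.$$
If $u_t$ is adjacent to $h$, let $G^+$ be the current network. Otherwise she has never moved, and we obtain $G^+$ by swapping one of her edges to $h$.

In $G^+$, all agents of $A_t$ are adjacent to $h$, and all other agents have their initial edges. Following a directed path until it first meets $A_t$ shows that every agent is within distance $\Oh(\ell)$ of $h$. The route which makes an agent good is intact, so good agents are within distance $R+2$. The left-hand side in Corollary~\ref{cor_attract} is therefore at most $\Lambda n/T=o(n)$. Thus $u_t$ is adjacent to $h$ after her turn. She owns this edge, because $u_t\notin Q$ and $h$ has not moved. The bound on $y$ for the last scale gives the claimed number of stray edges.
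\end{proof}

For the last phase we fix $R=\lceil\log_k(T\ell^2)\rceil+1$. Then $\lambda^R\leq\Lambda T^\kappa$, where $\kappa=\log_k\lambda<2$.

\begin{lemma}\label{lem_depth}
W.h.p.\ the following holds for all networks $G$. Suppose that in $G$ every agent of $A_{t^*}$ is adjacent to $h$, and that every agent outside $Q\cup\{h\}$ is adjacent to $h$ or has all her initial edges. Then $d_G(h,x)\leq R+1$ for all $x\notin Q$.
\end{lemma}
\begin{proof}
It suffices to show that every $x\notin Q\cup\{h\}$ has a directed path in $G_0-Q$ of length at most $R$ to $A_{t^*}\cup\{h\}$. Indeed, such a path is present in $G$ until it first meets a neighbor of $h$.

Let $Z_j$ be the set of vertices which $x$ reaches in $G_0-Q$ by directed paths of length at most $j$. We may assume $h\notin Z_R$. Since $x$ has at most one neighbor in $Q$, we have $|Z_1|\geq2$. For $j<R$, take the $k|Z_j|$ edges owned by $Z_j$. If they hit $q$ vertices of $Q$, add the $q$ edges joining these vertices to $h$. The result is a connected subgraph inside $B_{R+1}(x)$ with at most $|Z_{j+1}|+q+1$ vertices. By Lemma~\ref{lem_sparse}(c), $|Z_{j+1}|\geq k|Z_j|-1$.

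It follows that $|Z_R|\geq k^{R-1}\geq T\ell^2$. The agents $u_2,\dots,u_{t^*}$ miss $Z_R$ with probability at most $e^{-\ell^2/2}$, and a union bound over $x$ finishes the proof.
\end{proof}

\begin{proofof}{Theorem~\ref{thm_main}}
Put $C=3K$ and assume the conclusions of the last three lemmas. The remaining argument is deterministic and allows any move policy after time $t^*$. Consider networks with the following properties:
\begin{enumerate}
\item[(i)] every agent of $A_{t^*}$ owns an edge to $h$, and $h$ owns edges only to $Q$;
\item[(ii)] every agent outside $Q\cup\{h\}$ owns an edge to $h$ or has all her initial edges;
\item[(iii)] every stray edge was present, with the same owner, after time $t^*$.
\end{enumerate}
In such a network $Q$ is independent. By Lemma~\ref{lem_depth}, the network is connected unless some agent of $Q$ is isolated. If it is connected, then we call it \emph{tame}. In a tame network all agents are within distance $R+2$ of $h$. The network after time $t^*$ is tame. Let $G$ be any tame network.

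\emph{Claim 1: every agent $u\neq h$ is adjacent to $h$ after a turn in $G$.} If she is adjacent to $h$ already, let $G^+=G$. Otherwise let her swap to $h$ an edge which does not lead to $Q$, or buy $uh$ if she owns no edge. This is possible by (ii) and the properties of $Q$, and the result $G^+$ is tame. Apply Corollary~\ref{cor_attract} with $z=0$ and $y=\Lambda n/T^2$. Its left-hand side is at most $\Lambda nT^{\kappa-2}$, which is $o(n)$ for large $K$.

\emph{Claim 2: if $u$ is $h$ or a neighbor of $h$, then adding an edge $uv$ to $G$ lowers her distance-cost by less than $\alpha$.} Suppose that her distance to $x$ drops. A new shortest path to $x$ starts with $uv$ and has length at most $R+2$. After $v$ it contains neither $h$ nor a neighbor of $h$, because $u$ reaches these within two steps in $G$. All stray edges are owned by neighbors of $h$. So on the part from $v$ to $x$ only the first edge can be stray, and then it is one of at most $\ell$ stray edges owned by $v$. This leaves at most $(\ell+1)\ell^2\lambda^{R+1}$ choices for $x$. Each saves at most $R+3$, so the total saving is at most $\Lambda T^2<\alpha$.

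We can now list the best responses in $G$. An agent $u\neq h$ who is not adjacent to $h$ creates $uh$, by Claim 1. If $u\notin Q$, then she does this by a swap: Claim 2, applied to $G^+$, shows that $G^+$ is cheaper for her than $G+uh$.

Now let $u$ be $h$ or a neighbor of $h$. A neighbor keeps her edge to $h$, by Claim 1. Suppose that $u$ creates an edge $uv$ after removing $e$, which may be no edge. If $G-e$ is connected, then it is tame, and by Claim 2 it is a cheaper option. Otherwise $e$ is the only edge of some agent in $Q$. Then $v$ has to be this agent, and nothing changes. Hence the best response of $u$ is a deletion.

All these moves preserve tameness. Let $\Phi$ count all edges except those which some agent owns towards $h$. After time $t^*$ we have $\Phi\leq kn+t^*$. Every later move lowers $\Phi$ by one, apart from at most $k$ purchases by agents of $Q$, which leave it unchanged. So the process stops after at most $kn+2t^*+k$ moves. In the final network all other agents are adjacent to $h$, by Claim 1. There is no further edge, since its owner would gain $\alpha-1$ by deleting it.

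Finally, $G_0$ has maximum degree at most $\lambda\ell^2$, and a move removes at most one edge. Hence reaching any star takes at least $kn-\lambda\ell^2$ moves.
\end{proofof}

\subsection{Dynamics on Networks of Small Degree}
A move policy can create a hub without the help of randomness. Fix an arbitrary agent $h$. The \emph{hub policy} selects the moving agent by the first rule which applies.
\begin{enumerate}
\item If buying one edge can lower the distance-cost of $h$ by more than $2\alpha$, select $h$.
\item If some unhappy agent other than $h$ is not adjacent to $h$, select any such agent.
\item Select any unhappy agent.
\end{enumerate}
As in~\cite{KL13}, the policy does not prescribe the move. The selected agent may play any best response.

\begin{theorem}\label{thm_degree}
Let the initial network be connected, with $m$ edges and maximum degree at most $\Delta$, where $\Delta\geq2$. If $1<\alpha\leq n/(8\Delta^3)$, then the \textsc{Sum}-GBG with the hub policy stops in a spanning star after at most $m+22n$ moves.
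\end{theorem}
\begin{proof}
We show by induction that every created edge is incident to $h$. Thus in the current network $G$, the graph $G-h$ has maximum degree at most $\Delta$. Suppose that rule 1 does not apply. Then
\begin{equation}\label{eq_happy}
\sum_x\big(d_G(h,x)-1-d_G(z,x)\big)^+\leq2\alpha\qquad\text{for all }z.
\end{equation}
In particular, $d_G(h,x)\leq2\alpha+1$ for all $x$.

Let $u\neq h$, let $G^+$ be $G$ with $uh$ added if it is missing, and let $G'$ be an option of $u$ without this edge. At most $\Delta^3+\Delta+2\leq3\Delta^3/2$ vertices are within distance $3$ of $u$ in $G'-h$. Each vertex within distance $2$ contributes at most $2\alpha+3<5\alpha$ to the sum in Lemma~\ref{lem_attract}. Assign every farther reachable vertex $x$ to the vertex $z$ at distance $3$ on a shortest path from $u$ to $x$ in $G'-h$. Then $d_{G'-h}(u,x)\geq3+d_G(z,x)$. By~\eqref{eq_happy}, the vertices assigned to $z$ contribute at most $2\alpha$ together. Hence
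$$\delta_{G'}(u)-\delta_{G^+}(u)\geq n-\tfrac{15}{2}\alpha\Delta^3>2\alpha.$$
Agent $u$ owns at most two edges more in $G^+$ than in $G'$, so she strictly prefers $G^+$.

It follows that every move under rule 2 creates an edge to $h$, and that its owner never gives it up. There are at most $n-1$ such moves. It also follows that rule 3 applies only if $h$ is adjacent to everybody. Then only deletions are improving, since $\alpha>1$. This completes the induction.

Agents other than $h$ make at most $m$ moves under rule 3. If $h$ deletes an edge under rule 3, then exactly one agent is at distance $2$ from her, and rule 2 applies next. So this happens at most $n-1$ times.

It remains to count the moves under rule 1. We claim that a move under rule 2 raises the cost of $h$ by at most $\alpha$. This is clear for a purchase. If $u$ swaps an edge $e$ to $h$, then removing $e$ from $G+uh$ raises her distance-cost by at most $\alpha$, as she could have bought $uh$ instead. If this removal increases $d(h,x)$, then $d(h,x)=1+d(u,x)$ before it and $d(h,x)\leq1+d(u,x)$ after it. So $h$ loses no more than $u$, which proves the claim.

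Let $P$ be the cost of $h$ plus $\alpha(n-j)$, where $j$ moves have been made under rule 2. Then $P$ is positive, never increases, and satisfies $P\leq\delta_G(h)+2\alpha n$. A move under rule 1 lowers $P$ by more than $\alpha$, and by at least half of the largest distance saving of a purchase. If $h$ has eccentricity $\rho\geq2$, then an edge to a farthest vertex saves at least $\lfloor\rho^2/4\rfloor\geq\rho^2/8$.

While $P\geq4\alpha n$, we have $\rho\geq P/(2n)$. Each move under rule 1 then lowers $P$ by at least $P^2/(64n^2)$, and so raises $1/P$ by at least $1/(64n^2)$. There are at most $16n+1$ such moves, and at most $4n$ moves under rule 1 follow them. In total there are at most $m+22n$ moves. In the final network $h$ is adjacent to everybody, and no other edge remains because $\alpha>1$.
\end{proof}

\begin{remark}
The exponent $3$ cannot be replaced by a constant below $2$. By \cite[Theorem 1.1]{ABGL26}, for arbitrarily large $\Delta$ there are Nash equilibria of diameter $4$ and maximum degree at most $\Delta$ at the price $\alpha=(8+o(1))n/\Delta^2$.
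\end{remark}

\section{Dynamics in Asymmetric Swap Games}
In the \textsc{Sum}-ASG agents cannot get rid of edges, so the end of the process needs a different argument.

\begin{theorem}\label{thm_asg}
Fix $k\geq2$. Under the round-robin policy, the \textsc{Sum}-ASG with an initial network from $\mathcal{G}(n,k)$ w.h.p.\ becomes stable within two rounds. In the final network one agent is adjacent to all others.
\end{theorem}
\begin{proof}
Swaps preserve the degree of the moving agent, and an agent $u$ has distance-cost at least $2(n-1)-\deg(u)$. Equality holds if all agents are within distance $2$ of her. Hence the network is stable as soon as $h$ is adjacent to everybody.

Assume the conclusions of Lemmas~\ref{lem_phase1}--\ref{lem_depth}. Let $F$ consist of the last $t^*$ agents of the order. W.h.p.\ $F$ avoids $Q\cup\{h\}$. Moreover, w.h.p.\ at least $\sqrt n$ agents $x$ satisfy $B_1(x)\subseteq F$. To see this, note that at least half of the agents have degree at most $4k$ in $G_0$. Among them we find $n/\Lambda$ with pairwise disjoint balls $B_1(x)$. Each of these balls lies in $F$ with probability at least $(2T)^{-4k-1}$. These events are negatively correlated, so Chebyshev's inequality applies.

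\emph{The first round.} We show by induction that every agent $u\neq h$ is adjacent to $h$ after her turn. Up to time $t^*$ this is Lemma~\ref{lem_phase2}. Agent $h$ has only one turn, in which she may swap her edge away from one agent $v_0\in Q$. Stray edges are created only by initial neighbors of $h$ and by her new neighbor, so there are at most $\Lambda$ of them.

Let $G^+$ be the current network, with one edge of $u$ swapped to $h$ if necessary. By Lemma~\ref{lem_depth}, all agents except possibly $v_0$ are within distance $R+1$ of $h$ in $G^+$. Since $v_0$ owns edges, she is within distance $R+2$. Corollary~\ref{cor_attract} completes the induction. Thus we are done after the first round, unless $v_0$ precedes $h$ in the order and is the only agent not adjacent to $h$.

\emph{The second round.} In that case, consider the turns up to and including the turn of $v_0$. Neither $h$ nor any agent of $F$ moves in this period. Call $x$ a \emph{witness} if $B_1(x)\subseteq F$ and $B_1(x)$ avoids both $B_1(v_0)$ and the endpoints of all stray edges from the first round. There are at least $\sqrt n-\Lambda$ witnesses. Until the turn of $v_0$, we maintain that all other agents are adjacent to $h$, and that no stray edge touches $B_1(x)$ for a witness $x$.

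Let $u$ have her turn. In an option where she is adjacent to $h$, her cost exceeds $2(n-1)-\deg(u)$ by at most $1$. Now consider an option where she is not adjacent to $h$. Let $v$ be her new target, with $v=u$ if she does not move. By the invariant, every witness within distance $2$ of $u$ lies in $B_2(\{u,v\})$. So the excess is at least $\sqrt n-\Lambda$. Hence $u$ is adjacent to $h$ after her turn.

If $u\neq v_0$ moves, then she can improve only by bringing $v_0$ within distance $2$. Her target is therefore $v_0$ or a current neighbor of $v_0$. Such a neighbor was adjacent to $v_0$ after the first round, or has moved in the second round. Thus neither endpoint of the new edge lies in $B_1(x)$ for a witness $x$, and the invariant is preserved. After the turn of $v_0$, everybody is adjacent to $h$.
\end{proof}

\paragraph{Further Remarks:}
The lower bound on $\alpha$ in Theorem~\ref{thm_main} is used only in the last phase, where it stops the neighbors of $h$ from creating edges. For smaller prices, and for the \textsc{Sum}-ASG under the random policy, Lemma~\ref{lem_phase2} still produces a hub, but we have not proved convergence. The range $\alpha\geq n$ and the original Buy Game, in which a best response may change many edges at once, also remain open.

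\end{document}
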